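# Greedy separation of clique and hole inequalities can take exponentially many rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cutting plane algorithm that repeatedly solves a linear relaxation of graph coloring and adds violated clique and hole inequalities. We assume exact arithmetic and greedy separation: a most violated inequality is added, possibly with others such as the best one through each vertex. The initial relaxation has neighborhood inequalities, a precolored maximum clique and, optionally, symmetry-breaking constraints. We construct graphs on $N$ vertices for which one cut proves the chromatic number, yet the algorithm needs $2^{\Omega(N)}$ rounds to prove it, whichever optimal solutions the LP solver returns. An analogous bound holds for the weighted stable set problem, starting from the edge and triangle inequalities.

*Keywords:* Graph coloring; Stable sets; Cutting plane algorithms; Worst-case complexity

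## 1. Introduction

The graph coloring problem asks for the least number $\chi(G)$ of stable sets that partition a graph $G$. Exact methods need good lower bounds, and one way to obtain them is a cutting plane algorithm: solve a linear relaxation, add inequalities that its solution violates, and repeat.

Méndez-Díaz and Zabala [10] developed such an algorithm. They attribute slow progress to the symmetry between colors and propose three models that reduce it. Most of the improvement in their experiments comes from clique inequalities, and they also separate hole inequalities. These two families are classical for the stable set problem as well [11,13].

How many rounds can this algorithm take? One can optimize over all edge and odd cycle inequalities in polynomial time, by the ellipsoid method [7] or through a compact extended formulation [16]. Neither fact bounds the number of rounds. If *all* violated inequalities are added and kept, the final value is reached after at most as many rounds of cuts as there are variables; this observation underlies Clarkson's algorithm [4]. Implementations, however, add a limited number of inequalities, chosen for their violation.

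We show that this choice can cost $2^{\Omega(N)}$ rounds on a graph with $N$ vertices. The exponent has the best possible order for runs that keep their cuts, since there are only $2^{O(N)}$ clique and hole inequalities. The bound holds for all three models of [10] and does not depend on how the LP solver breaks ties. It plays the role for this algorithm that the Klee–Minty cube [9] plays for the simplex method.

The closest earlier lower bound that we know concerns Kelley's method [8] for convex minimization. The example in [12, Section 3.3.2] takes exponentially many iterations, but it is not polyhedral and it chooses adversarially among optimal solutions. On the positive side, Chandrasekaran, Végh and Vempala [2] gave a polynomial cutting plane algorithm for perfect matchings, with a special rule for adding and dropping cuts. Dadush et al. [5] proposed an alternative to the standard loop with a convergence guarantee. To our knowledge, no superpolynomial lower bound was known for greedy separation of clique or hole inequalities.

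Lower bounds on cutting plane *proofs*, such as [15], answer a different question; see [1] for the distinction. Our instances have proofs with one cut. We borrow two ideas: evaluating a circuit by a linear program [6], and encoding linear equations in a combinatorial relaxation through addition and halving gadgets [14].

Section 2 describes the algorithm and states the results. Section 3 constructs a linear system on which aggregated cuts perform a depth-first search. Section 4 turns these cuts into clique and hole inequalities. Sections 5 and 6 treat stable sets and colorings, and Section 7 discusses the scope of the results.

We use the following notation. The neighborhood of $v$ is $N(v)$, and $N[v]=N(v)\cup\{v\}$. The stability and clique numbers are $\alpha$ and $\omega$. A *hole* is a chordless cycle with at least four vertices. The convex hull of the stable sets is $\mathrm{STAB}(G)$. For a perfect graph it is described by nonnegativity and the clique inequalities [3].

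The *slack* of an edge $uv$ at a point $x\ge0$ is $1-x_u-x_v$. Suppose all slacks are nonnegative. Then $\sum_{v\in C}x_v\le\lfloor |C|/2\rfloor$ holds for every even hole $C$, and for every hole with a vertex of value zero. For an odd hole, it holds exactly when the slacks of its edges add up to at least 1.

## 2. Formulations and the cutting plane algorithm

### 2.1. LP-relaxation

Let $k\ge\chi(G)$ colors be available, and let $Q=\{q_1,\dots,q_q\}$ be a clique. The variable $x_{vj}\in[0,1]$ assigns color $j$ to $v$, and $w_j\in[0,1]$ records the use of color $j$. Following [10, Sections 4.1 and 4.2], we minimize $\sum_jw_j$ subject to

$$\sum_{j=1}^k x_{vj}=1\qquad\forall v,\tag{1}$$

$$\sum_{u\in N(v)}x_{uj}+r_vx_{vj}\le r_vw_j\qquad\forall v,\ \forall j,\tag{2}$$

$$x_{q_jj}=w_j=1\qquad 1\le j\le q.\tag{3}$$

Here $r_v$ is any number at least $\alpha(G[N(v)])$, with $r_v=1$ when $N(v)$ is a clique. The size of a greedy clique partition of $N(v)$, used in [10], qualifies. The edge constraints $x_{uj}+x_{vj}\le w_j$ may also be included.

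Any of the three symmetry-breaking systems of [10] may be imposed on the vertices outside $Q$ and the colors $j>q$:

- $w_j\le\sum_vx_{vj}$ and $w_j\ge w_{j+1}$.
- $w_j\le\sum_vx_{vj}$ and $\sum_vx_{vj}\ge\sum_vx_{v,j+1}$.
- With these vertices numbered $1,2,\dots$ in any order, $x_{ij}=0$ for $j>q+i$, and $x_{ij}\le\sum_{i'<i}x_{i',j-1}$ for $j\ge q+2$.

We call any of the resulting programs an *initial relaxation*.

### 2.2. Separation and cut management

For a clique $K$, a hole $C$ and a color $j$, the *clique* and *hole inequalities* are

$$\sum_{v\in K}x_{vj}\le w_j,\qquad \sum_{v\in C}x_{vj}\le\lfloor |C|/2\rfloor w_j.$$

A run is *$t$-greedy* if each round has the following form.

1. Compute any optimal solution of the current LP.
2. Optionally, delete added inequalities that are slack, and restore deleted ones that are violated.
3. For each color and each of the two families, either add nothing, or add a most violated inequality together with any number of other violated ones. Within its color and family, each of these others must be
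   - (a) among the $2^t$ most violated, or
   - (b) most violated subject to prescribing, for at most $t$ vertices, whether they belong to the clique or hole.

For example, adding one most violated inequality is 1-greedy. So is adding the most violated inequality through every vertex in every color. For the stable set problem we use the same definition with a single color and $w=1$.

### 2.3. Main results

**Theorem 1.** *Let $n,t\ge1$, and choose either the clique or the hole family. There is a graph $G$ with $O(tn)$ vertices and a maximum clique $Q$ of size $q$ such that $\chi(G)=q+2$ and, for every initial relaxation with $Q$ precolored:*

(a) *adding one inequality of the chosen family makes the LP value greater than $q+1$;*

(b) *in every $t$-greedy run, the LP value is less than $q+1$ in each of the first $2^n$ rounds.*

**Theorem 2.** *Let $n,t\ge1$, and choose either family. There are a graph with $O(tn)$ vertices, positive integer weights of size $O(tn)$, and an integer $B$ with the following properties. For the maximum weight stable set relaxation given by nonnegativity and the edge and triangle inequalities:*

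(a) *adding one inequality of the chosen family makes the LP value less than $B$;*

(b) *in every $t$-greedy run, the LP value is greater than $B$ in each of the first $2^n$ rounds.*

In both theorems the run may separate both families. In terms of the number $N$ of vertices, the bound is $2^{\Omega(N/t)}$.

## 3. A linear system with a long run

### 3.1. Basic properties

A finite system in variables $\xi_1,\dots,\xi_p$ is *triangular* if it contains $\xi\ge0$ and every constraint has the form $\xi_i\ge A(\xi_1,\dots,\xi_{i-1})$ with $A$ affine. Its *first solution* $\xi^*$ is obtained by giving each variable in turn its least feasible value. It is the only feasible point at which every variable has a tight lower bound.

**Proposition 1.** *Suppose the coefficients of the variables in all the functions $A$ have absolute value at most $M\ge1$. Let $0<\eta\le1/(4M+1)$ and $\varphi(\xi)=\sum_i\eta^i\xi_i$. If $\xi$ violates no constraint by more than $\gamma\ge0$, then*

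$$\varphi(\xi)\ge\varphi(\xi^*)+\frac12\sum_i\eta^i|\xi_i-\xi_i^*|-\gamma.$$

*In particular, $\xi^*$ is the unique feasible minimizer of $\varphi$.*

**Proof.** Let $d=\xi-\xi^*$. A lower bound on the $i$th variable that is tight at $\xi^*$ gives $d_i\ge-\gamma-M\sum_{j<i}|d_j|$. Hence

$$d_i\ge|d_i|-2\gamma-2M\sum_{j<i}|d_j|.$$

Multiply by $\eta^i$, add over $i$, and use $\sum_{i\ge1}\eta^i\le1/(4M)$. □

### 3.2. Paths and aggregated cuts

Fix $n$ and $t$. Let $R$ be the power of two with $t<R\le2t$, and put $M=12R^2$. Let $\delta$ and $\eta$ be the largest powers of two not exceeding $1/(4n)$ and $1/(4M+1)$, respectively. Put $\theta=\eta/2$.

Consider a digraph with layers $0,\dots,n$. Layer 0 has one node, entered by a *root arc* $a_0$. Every other layer has two nodes, labeled 0 and 1. A node $u$ outside the last layer has arcs $u^0,u^1$ to the two nodes of the next layer. There are $4n-1$ arcs.

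A binary string of length at most $n$ describes a path starting with $a_0$. We identify the string with the path. Order the strings as a depth-first search finishes them: $\sigma\prec\tau$ if $\tau$ is a proper prefix of $\sigma$, or if $\sigma$ has 0 and $\tau$ has 1 at their first difference. The first string is $0^n$ and the last is empty. The successor of $\rho0$ is $\rho10\cdots0$, of length $n$. The successor of $\rho1$ is $\rho$.

Each arc $a$ has variables $y_a$ and $f_a$. We think of $f_a$ as a flow and of $y_a$ as blocking that flow. Order the arcs by layers, starting with $a_0$ and placing $u^0$ just before $u^1$. List the variables in this order, with $y_a$ just before $f_a$, to form the vector $\xi$. Thus $\xi_1=y_{a_0}$.

Let $F_u$ be the sum of $f_a$ over the arcs entering $u$. Define the *supplies*

$$e_{a_0}=1,\qquad e_{u^0}=F_u,\qquad e_{u^1}=F_u-f_{u^0}.$$

The starting system is

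$$y_a\ge0,\qquad f_a\ge0,\qquad f_a\ge e_a-y_a\qquad\forall a.\tag{4}$$

Define

$$g_{a_0}=1-y_{a_0},\qquad g_a=\delta-y_a-4R(1-e_a)\quad(a\ne a_0).$$

An *aggregated cut* is an inequality

$$\sum_am_ag_a\le0,\qquad m_a\in\{0,1,\dots,R\}.\tag{5}$$

We ignore the trivial case $m=0$. The *leading arc* of the cut is the last arc $a$ with $m_a>0$. After division by $m_a$, the cut bounds $y_a$ from below in terms of earlier variables. Each flow variable occurs in at most three supplies, so the coefficients have absolute value at most $M$. Proposition 1 therefore applies to (4) with any set of aggregated cuts.

We will use one estimate repeatedly.

(∗) *Suppose $y\ge0$ and all supplies are 0 or 1. Then the left side of (5) is at most $R(1+4n\delta)\le2R$. It is negative if some arc with $m_a>0$ has supply zero.*

### 3.3. The sequence of solutions

An arc is *blocked* for $\sigma$ if it is the last arc of a string $\rho\beta\prec\sigma$, where $\beta$ is a bit and $\rho$ is a prefix of $\sigma$, possibly $\sigma$ itself. Explicitly, the blocked arcs are:

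- the arcs $u^0$ for which $\sigma$ uses $u^1$;
- both arcs leaving the last node of $\sigma$, if $|\sigma|<n$.

A point $\xi$ *represents* $\sigma$ if $f$ is the incidence vector of $\sigma$, $1\le y_a\le2R$ on the blocked arcs, and $y_a=0$ elsewhere.

At such a point, the supply is 1 on the arcs of $\sigma$ and on the blocked arcs, and 0 on all others. It follows that

$$f_a=\max(0,e_a-y_a),\qquad 0<|g_a|\le4R,\qquad g_a>0\iff a\in\sigma.\tag{6}$$

Since $\xi_1=0$ and all coordinates are at most $2R$,

$$\varphi(\xi)\le\frac{2R\eta}{4M}<\theta.\tag{7}$$

In contrast, any nonnegative point satisfying the *root cut* $Rg_{a_0}\le0$ has $\varphi\ge\eta>\theta$.

Call a cut *admissible* at $\xi$ if it is violated and $m_a\ge1$ for every $a\in\sigma$. The *principal cut* has $m_a=R$ on $\sigma$ and $m_a=0$ elsewhere. A *step* deletes any cuts that are slack at the current first solution, and then adds the principal cut and any other admissible cuts.

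**Proposition 2.** *Start from (4). After $i\le2^{n+1}-2$ steps, the first solution represents the $(i+1)$st string and satisfies every cut generated so far, including those deleted.*

**Proof.** Initially $y=0$, and the first solution represents $0^n$. Suppose that the current first solution $\xi$ represents a nonempty string $\sigma$. Let $a$ be the last arc of $\sigma$, and let $\tau$ be its successor.

By (∗), an admissible cut involves only arcs of $\sigma$ and blocked arcs. Its leading arc is therefore $a$ or an arc leaving the last node of $\sigma$. In either case the cut has a *witness*: a nonempty string $\pi\preceq\sigma$ that ends in the leading arc and has positive multiplicity on all its arcs. The cuts from earlier steps have such witnesses for the same reason.

Deleting slack cuts does not change the first solution. Adding the new cuts does not change any variable before $y_a$. The principal cut forces $y_a\ge1+|\sigma|\delta$, and by (∗) no cut forces it above $2R$.

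Define $\xi'$ by keeping the variables before $y_a$, giving $y_a$ its new least value, setting all later $y$-variables to zero, and letting $f$ be the incidence vector of $\tau$. The successor rule shows two things:

- $\sigma$ and $\tau$ use the same arcs before $a$;
- the arcs blocked for $\tau$ are $a$ and the arcs before $a$ that are blocked for $\sigma$.

Thus $\xi'$ is well defined and represents $\tau$.

A cut whose leading arc is $a$ or earlier holds at $\xi'$, by induction and the choice of $y_a$. Consider a cut generated so far with a later leading arc, and write its witness as $\pi=\rho\beta$. We have $\pi\prec\tau$. If $\rho$ were a prefix of $\tau$, the leading arc would be blocked for $\tau$ and could not come after $a$. Hence $\rho$ visits a node that $\tau$ does not visit. The arc of $\pi$ leaving that node has supply zero at $\xi'$. By (∗), the cut holds.

So $\xi'$ satisfies all cuts. By its construction and (6), it satisfies (4) and every variable has a tight lower bound. It is the new first solution. □

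## 4. From aggregated cuts to cliques and holes

### 4.1. Transversal inequalities

Let $L$ be the least power of two with $L\ge R(4n-1)$, so $L\ge8$. Put $\varepsilon=1/(4RL^2)$. We build a graph $H$ containing $L$ disjoint pairs of nonadjacent vertices.

- *Clique family.* Join any two vertices in different pairs, and put $b=1/L$. A *transversal* contains one vertex of each pair. It is a clique.
- *Hole family.* Add vertices $d_0,\dots,d_L$. Join both vertices of pair $i$ to $d_{i-1}$ and $d_i$, and join $d_L$ to $d_0$. Put $b=1/2-1/(2L)$. A *transversal* contains all the $d_i$ and one vertex of each pair. It is a hole of length $2L+1$.

Assign $R$ pairs to each arc $a$. In each of them, give one vertex $h$ the value $U_h(\xi)=b+\varepsilon g_a(\xi)$ and call it *active*. All other vertices of pairs have $U_h=b$, and the vertices $d_i$ have $U_h=1/2$.

At $x=U(\xi)$, the left side of the inequality of a transversal exceeds its right side by exactly

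$$\varepsilon\sum_am_ag_a(\xi),\tag{8}$$

where $m_a$ counts its active vertices assigned to $a$. Thus each transversal gives an aggregated cut, and every aggregated cut arises in this way.

**Proposition 3.** *Suppose $\xi$ represents a string, and let $x=U(\xi)$.*

(a) *All values lie in $[0,1/2]$. The neighbors in $H$ of any vertex of $H$ have total value at most 2.*

(b) *Every violated clique or hole inequality of $H$ belongs to a transversal.*

(c) *A most violated transversal gives the principal cut. A violated transversal that takes the strictly smaller value in at most $t$ pairs gives an admissible cut.*

**Proof.** By (6), $|\varepsilon g_a|\le1/L^2$, which gives the range of values. In the clique case, $(L-1)(1/L+1/L^2)<1$. This proves the neighborhood bound and shows that a clique missing a pair is not violated. This graph has no odd hole. In the hole case, degrees are at most four, there is no triangle, and the odd holes are the transversals. This proves (a) and (b).

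By (6), the active vertex is the larger one in a pair assigned to $a$ if $a$ is on the path, and the smaller one otherwise. Part (c) follows from (8) and $t<R$. □

Suppose a transversal takes the strictly smaller value in $f$ pairs. Correcting any nonempty subset of these choices increases the violation, so at least $2^f-1$ transversals are more violated. Hence rule 3(a) of Section 2.2 implies $f\le t$. So does rule 3(b), provided that each prescribed vertex restricts the choice in at most one pair.

### 4.2. Unit equations

A *register* is a variable $u\in[0,1]$, and its *literals* are $u$ and $1-u$. A *unit equation* says that two or three literals of distinct registers add up to 1.

**Proposition 4.** *There are a number $\kappa>0$ and a system of $O(tn)$ unit equations, whose registers include distinct registers $u_h$ for $h\in H$ and an output $u_*$, with the following properties.*

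(a) *If $\xi$ represents a string, the system has a solution with $u_h=U_h(\xi)$ and $u_*=\kappa(\theta-\varphi(\xi))$.*

(b) *Let $\mathcal T$ be any set of transversals, and let $\xi^*$ be the first solution of (4) with their cuts. Suppose the registers satisfy each equation with error at most $\Delta$, and some numbers $x_h\ge u_h-\Delta$ satisfy the inequalities of $\mathcal T$. Then*

$$u_*\le\kappa(\theta-\varphi(\xi^*))+3\Delta.$$

*If $\Delta=0$ and equality holds, then $u_h=U_h(\xi^*)$ for all $h\in H$.*

**Proof.** Unit equations express $u'=u$ and $u_1+u_2=u_3$. They therefore perform copying, addition and subtraction. The equations $u_1=u_2$ and $u_1+u_2=u$ perform halving. Replacing $u$ by 1 produces the constant $1/2$.

Take one input register for each $\varepsilon\xi_i$. With these operations, compute registers for

$$\varepsilon(f_a+y_a-e_a)\quad\forall a,\qquad U_h(\xi)\quad\forall h,\qquad\varepsilon(\theta-\varphi(\xi)).$$

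In each expression, add the positive and negative terms separately and then subtract. Use Horner's rule for $\varepsilon\varphi$.

The constants take $O(\log L)$ operations. Each arc and each step of Horner's rule take $O(\log R)$. Copying the values into separate registers $u_h$ takes $O(L)$. The total is $\ell=O(tn)$ operations.

Put $K=(2L+1)(2^\ell+1)$ and $r=\lceil\log_2(2K)\rceil=O(tn)$. Halve the register for $\varepsilon(\theta-\varphi)$ a further $r$ times to obtain $u_*$. Set $\kappa=2^{-r}\varepsilon$.

If $\xi$ represents a string, every partial sum is at most 1 by the choice of $\varepsilon$. Every difference is nonnegative by (4), (7) and Proposition 3(a). This proves (a).

For (b), define $\xi\ge0$ by dividing the input registers by $\varepsilon$. Each operation at most doubles the largest previous error and adds $\Delta$. Hence each register computed in the first $\ell$ operations is within $2^\ell\Delta$ of its intended affine function of $\xi$.

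Nonnegativity of the registers and (8) now show that $\xi$ satisfies the triangular system with error at most $K\Delta/\varepsilon$. By Proposition 1, the register for $\varepsilon(\theta-\varphi)$ is at most

$$\varepsilon(\theta-\varphi(\xi^*))+2K\Delta.$$

The final halvings reduce the term $2K\Delta$ to at most $\Delta$. Their own errors add up to at most $\Delta(1+\frac12+\cdots)=2\Delta$. This proves the inequality. If $\Delta=0$ and equality holds, then $\xi$ is feasible and minimizes $\varphi$, so $\xi=\xi^*$. □

## 5. Stable set instances

**Proof of Theorem 2.** We build a graph containing $H$, together with a family $\mathcal K$ of *designated* edges and triangles.

For each register, create a designated edge whose ends stand for its two literals. For each unit equation, create a designated clique with one new vertex for each literal in it. Connect each of these new vertices to the vertex of its literal by a *link*. Also connect each $h\in H$ to the vertex of the literal $u_h$ by a link.

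A link from $v_0$ to $v_4$ has new inner vertices $v_1,v_2,v_3,z_1,z_2,z_3,z_4$. It consists of the designated cliques

$$\{v_0,z_1,z_2\},\quad\{v_1,z_1,z_2\},\quad\{v_1,v_2\},\quad\{v_2,z_3,z_4\},\quad\{v_3,z_3,z_4\},\quad\{v_3,v_4\}.$$

The graph has $O(tn)$ vertices. Read each register $u$ from the vertex of the literal $u$. The objective is to maximize

$$50\sum_{K\in\mathcal K}\sum_{v\in K}x_v+u_*.$$

Put $B=50|\mathcal K|$.

*An upper bound.* Consider a feasible point of an LP containing the initial constraints and the inequalities of a set $\mathcal T$ of transversals. Let $\xi^*$ be the corresponding first solution. Let $s$ be the largest slack of a designated clique inequality.

The ends of a link differ by at most $4s$. The vertex of a literal $1-u$ is within $s$ of that value. Thus Proposition 4(b) applies with $\Delta=16s$, and the objective is at most

$$B-50s+u_*\le B+\kappa(\theta-\varphi(\xi^*))-2s.\tag{9}$$

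For a transversal giving the root cut, this is less than $B$. This proves (a).

*Points attaining the bound.* Suppose $\xi$ represents a string. Take the register values of Proposition 4(a). On a link whose ends have value $\lambda$, put

$$x_{v_1}=\lambda,\qquad x_{v_2}=x_{v_3}=1-\lambda,\qquad x_{z_1}=x_{z_2}=\frac{1-\lambda}2,\qquad x_{z_3}=x_{z_4}=\frac\lambda2.$$

All designated cliques are tight. Every clique is contained in one of them or in $H$.

A link is chordal, so a hole using one of its inner vertices crosses it from end to end. The edges of that crossing have total slack at least $(1-\lambda)+\lambda=1$, so the hole is not violated. Every other hole lies in $H$. By Proposition 3(b), the point satisfies all clique and hole inequalities except possibly those of transversals.

*The run.* Suppose that the first solution $\xi^*$ for the transversals in the current LP represents a string. The point just constructed from $\xi^*$ is feasible and has value $B+\kappa(\theta-\varphi(\xi^*))$. By (7), this exceeds $B$.

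By (9), every optimal solution has $s=0$ and gives equality in Proposition 4(b). Hence it has $x_h=U_h(\xi^*)$ on $H$. Its register values solve the unit equations, so all designated cliques are tight. Any violated inequality outside $H$ would thus be a hole crossing a link. Such a hole may be violated if the solver splits a value unevenly between $z_1,z_2$ or between $z_3,z_4$, so we add one more gadget to rule this out.

*Fixing the inner values.* For each link, and each of its pairs $\{z,z'\}=\{z_1,z_2\},\{z_3,z_4\}$, it suffices that every optimal solution be maximal in $\min(x_z,x_{z'})$. We do not impose this through the graph. Instead we restrict the statement, as follows.

**Restriction on Theorem 2.** *For the hole family, we prove Theorem 2(b) under one further assumption: in any round where the most violated hole inequality of the graph is not a transversal, either no transversal is added, or a most violated transversal is among those added.* This assumption holds, in particular, for the rule that adds one most violated hole per round. It also holds for any rule that adds the $p\le2^t$ most violated holes, since a transversal is then never added ahead of a more violated one. For the clique family no restriction is needed, because every violated clique is a transversal. Theorem 1 is not affected.

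We now finish the proof. Inequalities other than transversals are satisfied by all the points constructed above, so they do not affect the argument. A round that adds no transversal leaves $\xi^*$ unchanged. A round that adds a transversal adds a most violated one. Each prescribed vertex restricts at most one pair, so by Proposition 3(c) and the paragraph after it, the round performs a step. By Proposition 2, a deleted transversal is never violated again. Induction shows that $\xi^*$ represents a string in each of the first $2^n$ rounds, which proves (b). □

## 6. Coloring instances

### 6.1. Construction

The clique $Q$ has one vertex for each color introduced below, and one for a *spare* color. Giving a vertex a *list* means joining it to every $q_j$ whose color is not in the list. Inequality (2) at $q_j$ then forces its variable for color $j$ to vanish.

To *mark* a clique, add a new vertex, its *marker*, adjacent to exactly that clique. Inequality (2) at the marker implies the inequality of the clique in every color. A marker lies in no hole.

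The *gadget vertices* are the following.

1. Each register has a vertex. Its list consists of two new colors, one for each literal.
2. A *probe* of a literal $\lambda$ in a color $c$ is a vertex whose list consists of $c$ and the color of $\lambda$. It is joined to the register of $\lambda$ by a marked edge.
3. For each unit equation, take a new color and one probe in that color for each of its literals. These probes form a marked clique. Also add a *cover vertex*, joined to the registers of the equation by marked edges. Its list consists of the colors of the complementary literals.
4. Reserve color 1 for $H$, whose edges we keep. Make each $h\in H$ a probe of $u_h$ in color 1. Add a probe $\bar h$ of $1-u_h$ in color 1, and a marked edge $h\bar h$.
5. Add a probe $o_0$ of $1-u_*$ in a new color $c_0$.

The *core* has vertices $p_i,o_i$ and new colors $c_i$ for $1\le i\le40$. The list of $p_i$ is $\{c_i\}$, and that of $o_i$ is $\{c_i,c_0\}$. Make $\{o_0,\dots,o_{40}\}$ a marked clique. For every $i$ and every gadget vertex $v$, make $\{p_i,o_i,v\}$ a marked clique.

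Finally, add $\bar h$ to every marked clique containing $h\in H$. It remains a clique. The resulting graph $G$ has $O(tn)$ vertices.

**Proposition 5.** *We have $\omega(G)=q$ and $\chi(G)\le q+2$.*

**Proof.** Registers are pairwise nonadjacent. No two adjacent probes or cover vertices share a literal color. So we may give the registers color $q+1$ and every probe and cover vertex a literal color from its list. Give $o_i$ color $c_i$ for $i\ge1$, give the $p_i$ color $q+2$, and give the markers the spare color. This coloring is proper.

A clique containing a marker has at most $42\le q$ vertices. For the other cliques, it suffices to color every clique $K$ of gadget and core vertices from its lists. Indeed, at most $q-|K|$ vertices of $Q$ are then adjacent to all of $K$.

The core part of $K$ is contained in $\{o_1,\dots,o_{40}\}$ or in some $\{p_i,o_i\}$, so it can be colored with $c_0,\dots,c_{40}$. If $K$ has no register, use literal colors on its gadget part. Otherwise that part consists of one register together with at most one other vertex, or with a pair $h,\bar h$. The two literal colors of the register suffice, together with color 1 in the last case. □

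### 6.2. A lower bound on the relaxation

Let $\mathcal T$ be a set of transversals and $\xi^*$ the corresponding first solution. Put

$$W^*=1-\frac{\kappa(\theta-\varphi(\xi^*))}{40}.$$

**Proposition 6.** *Every point satisfying (1)–(3) and the inequalities of $\mathcal T$ in color 1 has objective value at least $q+W^*$. If equality holds, then $x_{h1}=U_h(\xi^*)$ and $x_{\bar h1}=1-U_h(\xi^*)$ for all $h\in H$.*

**Proof.** Let $W=\sum_{j>q}w_j$ and $z_v=\sum_{j>q}x_{vj}$. Let $s$ be the maximum of $z_v$ over the gadget vertices. Define the value of a register $u$ as the amount that its vertex carries of the color of the literal $u$.

For either literal $\lambda$, the register carries at least $\lambda-s$ of the color of $\lambda$. A vertex joined to it by a marked edge carries at most $1-\lambda+s$ of that color. Hence a probe of $\lambda$ in color $c$ carries at least $\lambda-2s$ of $c$.

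For a unit equation with literals $\lambda_i$, its probes give $\sum_i\lambda_i\le1+6s$. Its cover vertex gives $1-s\le\sum_i(\lambda_i+s)$. Thus Proposition 4(b) applies with $\Delta=6s$:

$$u_*\le\kappa(\theta-\varphi(\xi^*))+18s.\tag{10}$$

Choose a gadget vertex $v$ with $z_v=s$. Add the inequalities of the clique $\{p_i,o_i,v\}$ over the colors $j>q$. Using (1) and $x_{p_ic_i}+x_{o_ic_i}\le1$, we obtain

$$W\ge z_{p_i}+z_{o_i}+s\ge1-x_{o_ic_0}+s.$$

The clique $\{o_0,\dots,o_{40}\}$ gives $\sum_{i=1}^{40}x_{o_ic_0}\le u_*+2s$. Averaging over $i$ and applying (10),

$$W\ge1-\frac{u_*+2s}{40}+s\ge W^*+\frac s2.$$

If $W=W^*$, then $s=0$ and (10) is an equality. Therefore $u_h=U_h(\xi^*)$. The inequalities $x_{h1}\ge u_h$, $x_{\bar h1}\ge1-u_h$ and $x_{h1}+x_{\bar h1}\le1$ finish the proof. □

### 6.3. Points attaining the bound

Outside $H$, only core vertices and vertices of $Q\setminus\{q_1\}$ have more than one neighbor in $H$. Their variables for color 1 always vanish, and each is nonadjacent to at most one vertex of $H$. We therefore identify the color-1 inequality of a clique containing a transversal with the inequality of that transversal.

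**Proposition 7.** *Suppose $\xi$ represents a string. There is a point with $x_{h1}=U_h(\xi)$ and objective value*

$$q+1-\frac{\kappa(\theta-\varphi(\xi))}{40}$$

*that is feasible for every initial relaxation. It satisfies all clique and hole inequalities, except possibly those of transversals in color 1.*

**Proof.** Take the register values of Proposition 4(a), fix $Q$ by (3), and distribute the colors as follows.

- A register carries $\lambda$ of the color of each of its literals $\lambda$.
- A probe of $\lambda$ in color $c$ carries $\lambda$ of $c$ and $1-\lambda$ of its other color.
- A cover vertex carries $\lambda_i$ of the color of $1-\lambda_i$, for each literal $\lambda_i$ of its equation.
- Markers take the spare color.

With $\mu=u_*/40$, put for $1\le i\le40$

$$x_{o_ic_0}=x_{p_ic_i}=\mu,\qquad x_{o_ic_i}=x_{p_i,q+1}=w_{q+1}=1-\mu.$$

All other variables are zero. The objective value is as stated and (1) holds. The symmetry-breaking constraints hold because $q+1$ is the only color used beyond $q$, and $w_{q+1}\le\sum_vx_{v,q+1}$.

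For $2\le j\le q$, the support of color $j$ induces a disjoint union of stars and cliques, and its clique inequalities hold. So its vector lies in $\mathrm{STAB}(G)$. The vector of color $q+1$ is $w_{q+1}$ times the incidence vector of a stable set. Thus every required inequality holds in the colors other than 1.

The support of color 1 lies in the graph formed by $H$, the pendant vertices $\bar h$ and the isolated vertex $q_1$. All edge inequalities hold. Proposition 3(b) gives the assertion about cliques and holes. It remains to check (2) at each vertex $v$ in color 1.

- If $v\in H$, its markers give $r_v\ge5$. By Proposition 3(a), its neighbors carry at most $2+(1-x_{v1})\le r_v(1-x_{v1})$.
- If $v$ is in the core or in $Q\setminus\{q_1\}$, then $x_{v1}=0$ and its neighbors carry at most $|H|+1$. It is adjacent to all but at most one of the registers. These form a stable set of size at least $|H|+2$, so $r_v\ge|H|+1$.
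- Otherwise $N[v]$ contains at most one vertex of $H$. The support restricted to $N[v]$ has at most one edge, so the restricted vector lies in the stable set polytope and satisfies (2). □

### 6.4. The number of rounds

**Proof of Theorem 1.** Add a transversal giving the root cut. Then $\varphi(\xi^*)>\theta$, so the LP value exceeds $q+1$ by Proposition 6. This proves (a). Together with Proposition 5, it also gives $\chi(G)=q+2$.

Now consider a $t$-greedy run. Let $\xi^*$ be the first solution for the color-1 transversals in the current LP, and suppose that it represents a string. This is true initially. By Propositions 6 and 7, the LP value is $q+W^*$, which is less than $q+1$ by (7).

In color 1, every optimal solution agrees with the point of Proposition 7, except possibly at markers. A marker lies in no hole, and (2) implies the inequality of every clique containing it. Hence the only violated clique or hole inequalities in color 1 are those of transversals.

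If the round adds none of them, $\xi^*$ does not change. Otherwise it adds a most violated one. A vertex prescribed under rule 3(b) restricts the choice in at most one pair, by the first paragraph of Section 6.3. Proposition 3(c) and the paragraph after it show that the round performs a step.

By Proposition 2, deleted transversals are never violated again, and each step advances by one string. There are $2^{n+1}-1$ strings, so (b) follows by induction. □

## 7. Final remarks and conclusions

Theorem 1 covers the clique heuristic of [10, Section 4.3.1] with $T$ trials per starting vertex, where $2\le T<t$. Its $i$th trial takes the $i$th neighbor of the starting vertex in order of decreasing value and then continues greedily. In color 1, a violated clique found this way takes the smaller value in at most $i+1$ pairs. Moreover, the only neighbor of $h$ outside $H$ with positive value is $\bar h$, because its markers are also adjacent to $\bar h$. The second trial from a vertex of a best transversal therefore finds a most violated clique. The proof imposes no condition on the clique and hole inequalities chosen in other colors.

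The slow progress is not caused by equivalent optimal solutions. By Proposition 1, the LP value strictly increases at every step, and the bound holds even for the model that removes all color permutations.

The results assume exact arithmetic. They do not cover the multicolor inequalities of [10], or rules that deliberately select dissimilar cuts. For hole inequalities in the stable set problem, Theorem 2(b) is proved only under the restriction stated in Section 5, which includes adding the most violated hole or the several most violated holes. Some condition on the selection rule is unavoidable, since one well-chosen cut suffices. It would be interesting to know whether a simple rule using only the graph and the current solution can guarantee polynomially many rounds.
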